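Claude

*Autonomous unpublished manuscript*

UDC 519.2+62-50

# ON THE CONVERGENCE OF STOCHASTIC APPROXIMATION PROCEDURES UNDER UNDAMPED MARKOV NOISE WITH RESONANCES

The continuous Robbins–Monro procedure /1/ is studied for Markov noise produced by a linear system (the generator) that need not be asymptotically stable. Kats /2/ gave convergence conditions for external (additive) noise from an asymptotically stable generator, and for internal (nonadditive) noise with a compact set of states. His change of variables, taken from /3/, makes sense whenever the generator's matrix is invertible. This raises the question of which generators can be admitted, and with which gains $a(t)$. We consider it for Lipschitz, exponentially stable regression functions and for monotone gains with $\int a=\infty$, $\int a^2<\infty$.

The answer is governed by one number, the order $k$ of the generator. Under external noise every such gain guarantees convergence if $k\ge2$, and none does if $k=1$. Now let the noise be internal, excited with bounded intensity, and let it enter through smooth fields with the growth bounds of Sect. 1. For $2\le k<\infty$ we prove that all such systems converge in probability if and only if $a(t)=o(t^{-k/(2k-2)})$. We find the corresponding exact integral test for convergence with probability 1. The first condition also decides whether convergence is uniform when a small damping makes the generator stable. For independent oscillators, $k$ is the least order of an integer relation among the frequencies. Thus, for two generically coupled oscillators with irreducible frequency ratio $p/q$, the gain $t^{-\alpha}$, $1/2<\alpha\le1$, finds the root exactly when
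$$\alpha>\frac12+\frac1{2(p+q-1)},$$
whereas for an irrational ratio every such $\alpha$ does.

The general theorems for internal Markov noise /4–7/ rest on an invariant distribution, or at least on stability or averaging bounds for the noise. They do not cover the present noise, whose variance can grow linearly. For external noise there are pathwise criteria /5,8/. For deterministic sinusoidal signals of constant amplitude, relations among the frequencies are known to affect the size of the error /9/. Here they decide convergence itself. We use perturbed Liapunov functions /4,5/ with correctors indexed by words (cf. /10/). The production of higher-order drift by resonant oscillations, and the role of minimal frequency relations, are known from averaging and control theory /11,12/.

**1. Statement of the problem.** The root $x=0$ of a function $f$ on $R^n$ is sought by the procedure
$$dx=a(t)\Big[\Big(f(x)+\sum_{i=1}^m u_i(\eta)g_i(x)\Big)dt+\sigma_1(t,x)\,d\xi_1\Big],$$
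$$d\eta=B\eta\,dt+\sigma_2(t,x)\,d\xi_2,\qquad u(\eta)=H\eta. \tag{1.1}$$
Here $t\ge1$, $\eta\in R^d$, the initial values are arbitrary and nonrandom, and $\xi_1,\xi_2$ are independent standard Wiener processes. The matrices $\sigma_j$ are continuous and locally Lipschitz in $x$. After factoring out the unobservable subspace, we may assume that $He\ne0$ for every complex eigenvector $e$ of $B$. We use the following conditions.

1°. The function $f$ is Lipschitz, $f(0)=0$, and there is a function $v\in C^2$ such that, with positive constants $c_j$,
$$c_1|x|^2\le v\le c_2|x|^2,\qquad f\cdot\nabla v\le-c_3|x|^2,\qquad\|\nabla^2v\|\le c_4 .$$

2°. The fields $g_i$ are infinitely differentiable and $|\partial^\beta g_i|\le C_\beta(1+|x|)^{1-|\beta|}$ for all multi-indices $\beta$. Affine fields and smooth fields of compact support are examples.

3°. $\|\sigma_1\|\le K(1+|x|)$ and $\|\sigma_2\|\le K$, where $\|\cdot\|$ is the Frobenius norm.

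4°. The gain is positive, nonincreasing and locally absolutely continuous, and $\int_1^\infty a\,dt=\infty$, $\int_1^\infty a^2dt<\infty$.

For words $w$ in the letters $1,\dots,m$ define the iterated integrals of the generator's free output by
$$J_\varnothing=1,\qquad J_{iw}(t,\eta)=\int_0^tu_i(e^{Bs}\eta)\,J_w(s,\eta)\,ds .$$
The *order* $k$ of the generator is the least length $|w|$ for which some $J_w(\cdot,\eta)$ is unbounded on $[0,\infty)$. If there is no such word, $k=\infty$. For example, $k=\infty$ for a Hurwitz matrix $B$.

**Lemma 1.1.** *We have $k\ge2$ if and only if $B$ is invertible and $e^{Bt}$ is bounded for $t\ge0$.*

*Proof.* Under these two conditions $\int_0^tHe^{Bs}ds=HB^{-1}(e^{Bt}-I)$ is bounded. If they fail, then one of the following holds.

(a) $Be=0$ for a vector $e$ with $He\neq0$.

(b) For some complex vector $e$ and some $i$ we have $u_i(e^{Bt}e)=e^{\lambda t}(b_0+b_1t)\not\equiv0$, where either $\operatorname{Re}\lambda>0$, or $\operatorname{Re}\lambda=0$ and $b_1\ne0$.

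In both cases a first-order integral is unbounded. ∎

When $k\ge2$ we choose coordinates in which $\eta\cdot B\eta\le0$. Then, with a continuous local martingale $N$,
$$d|\eta|^2\le\|\sigma_2\|^2dt+dN,\qquad d\langle N\rangle\le4\|\sigma_2\|^2|\eta|^2dt. \tag{1.2}$$
Below, $C$ and $\theta$ denote positive constants, independent of time, which may change from line to line.

**2. Convergence of the procedure in the presence of external perturbations.** For constant fields $g_i$ the intensity $\sigma_2$ may grow linearly, as in /2/.

**Theorem 2.1.** *Let 1° and 4° hold, let the $g_i$ be constant, and let $\|\sigma_j\|\le K(1+|x|)$, $j=1,2$. If $k\ge2$, then $x(t)\to0$ with probability 1. If $k=1$, then for the system*
$$\dot x=a(t)(-x+H\eta),\qquad d\eta=B\eta\,dt+d\xi_2$$
*no gain satisfying 4° gives $x(t)\to0$ in probability.*

*Proof.* Let $k\ge2$. Write $\sum u_ig_i=A\eta$ and set
$$S(t)=-B^{-1}\Big(a(t)I+\int_t^\infty\dot a(s)e^{B(s-t)}ds\Big),\qquad y=x+AS\eta .$$
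Then $\|S\|\le Ca$ and $\dot S=-aI-SB$, so that
$$dy=af(x)\,dt+dM,\qquad dM=a\sigma_1d\xi_1+AS\sigma_2d\xi_2 .$$
By 1°,
$$f(x)\cdot\nabla v(y)\le-\theta v(y)+C|x-y|^2. \tag{2.1}$$
The function $\Theta(t)=1+\sup_{s\le t}\mathsf E|x(s)|^2$ is finite, and (1.2) gives $\mathsf E|\eta(t)|^2\le Ct\,\Theta(t)$. Hence
$$\frac d{dt}\mathsf Ev(y)\le-\theta a\,\mathsf Ev(y)+Ca\,(ta^2+a)\,\Theta(t).$$
By 4°, $ta^2+a\to0$. Integrating from a sufficiently large $T$ and returning to $x$, we obtain $\mathsf E|x(t)|^2\le C_T+\Theta(t)/2$ for all $t$. Thus $\Theta$ is bounded.

It follows that $M$ converges almost surely. By (1.2) and the Burkholder–Davis–Gundy inequality, $\mathsf E\sup_{s\le t}|\eta|^2\le Ct$. Put
$$\varepsilon^*(T)=\sup_{t\ge T}\ a(t)\sup_{s\le2t}(1+|\eta(s)|).$$
Summation over the intervals $[2^jT,2^{j+1}T]$ gives
$$\mathsf E\,\varepsilon^*(T)^2\le C\int_{T/2}^\infty a^2dt\qquad(T\ge2). \tag{2.2}$$
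So $\varepsilon^*(T)\downarrow0$ almost surely. The function $z=y+M(\infty)-M(t)$ therefore satisfies $\dot z=af(x)$ and $x-z\to0$. Inequality (2.1), with $z$ in place of $y$, now gives $v(z)\to0$, whence $x\to0$.

Let $k=1$ and suppose that $x\to0$ in probability. Since $x$ is Gaussian, $\mathsf E|x|^2$ is bounded. The identity $\int_s^taH\eta=x(t)-x(s)+\int_s^tax$ then bounds the variance of its left side whenever $\int_s^ta\le1$. Keeping only the contribution of $\xi_2$ up to time $s$, we get
$$\int_1^s\Big\|\int_s^ta(r)He^{B(r-q)}dr\Big\|^2dq\le C .$$
In case (a) of Lemma 1.1, choose $\int_s^ta=1$. The left side then grows at least linearly in $s$, which is impossible.

In case (b), the function $e^{\lambda r}(b_0+b_1r)$ has modulus at least $\theta r$ for large $r$. Its argument then varies by less than 1 on intervals of a small fixed length $\ell$. Taking $t=s+\ell$ and $q\le s/2$, we find $a^2(s+\ell)s^3\le C$. This contradicts $\int a=\infty$. ∎

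**Note 2.1.** Theorem 3.1 of /2/ thus remains true when $B$ has nonzero semisimple imaginary eigenvalues, and its restriction $|\dot a|\le\delta a^2$ can be dropped.

**3. Convergence of the procedure in the presence of internal perturbations.** For an integer $k\ge2$ put
$$\alpha_k=\frac k{2k-2},\qquad\rho_2(t)=t^2a^2(t),\qquad\rho_k(t)=t\,a^{2-2/k}(t)\quad(k\ge3),$$
and consider the two conditions
$$\rho_k(t)\to0,\quad\text{that is,}\quad a(t)=o(t^{-\alpha_k}), \tag{3.1}$$
$$\int_1^\infty\exp\Big(-\frac c{\rho_k(t)}\Big)\frac{dt}t<\infty\quad\text{for every }c>0. \tag{3.2}$$
By monotonicity of the gain, $\rho_k(r)\le16\rho_k(t)$ for $t\le r\le4t$. Hence (3.2) is equivalent to the convergence of $\sum_j\exp(-c/\rho_k(4^j))$ for every $c>0$, and it implies (3.1).

**Theorem 3.1.** *Let 1°–4° hold. If the generator has order $2\le k<\infty$, then (3.1) ensures that $x(t)\to0$ in probability, and (3.2) ensures that $x(t)\to0$ with probability 1. If $k=\infty$, then $x(t)\to0$ with probability 1 whenever $a(t)=O(t^{-\alpha})$ for some $\alpha>1/2$.*

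The proof uses three lemmas. Recall that a continuous local martingale $Y$ starting at zero satisfies
$$P\{\sup(Y-\tfrac\lambda2\langle Y\rangle)\ge y\}\le e^{-\lambda y},\qquad\lambda,y>0. \tag{3.3}$$
Stop the process when $|\eta|^2$ reaches $yt$. Up to time $t$ we then have $\langle N\rangle\le Cyt^2$, so (1.2) and (3.3) give
$$P\Big\{\sup_{s\le t}|\eta(s)|^2>yt\Big\}\le Ce^{-\theta y}. \tag{3.4}$$
In particular, $\mathsf E\sup_{s\le t}|\eta|^p\le C_pt^{p/2}$, and (2.2) holds.

Let $D=(B\eta)\cdot\nabla_\eta$. On homogeneous polynomials of a fixed degree the operators $e^{tD}p=p(e^{Bt}\,\cdot)$ are bounded for $t\ge0$. Therefore the mean
$$\bar p(\eta)=\lim_{T\to\infty}\frac1T\int_0^Tp(e^{Bt}\eta)\,dt$$
exists and is the projection onto $\ker D$ along $\operatorname{im}D$. We define homogeneous polynomials $p_w,\varphi_w$ of degree $|w|$ by
$$\varphi_\varnothing=1,\qquad p_{iw}=u_i\varphi_w,\qquad D\varphi_{iw}=\bar p_{iw}-p_{iw},\qquad\bar\varphi_{iw}=0. \tag{3.5}$$

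**Lemma 3.1.** *The order $k$ is the least length of a word with $\bar p_w\not\equiv0$.*

*Proof.* Suppose that for all nonempty words of length less than $l$ the means $\bar p_w$ vanish and the integrals $J_w$ are bounded. Repeated integration of (3.5) gives, for $|w|=l$,
$$\varphi_w(e^{Bt}\eta)=t\,\bar p_w(\eta)+\sum_{w=w'w''}(-1)^{|w'|}J_{w'}(t,\eta)\,\varphi_{w''}(\eta).$$
Hence $J_w=(-1)^{l+1}t\,\bar p_w(\eta)+O(1)$. The assertion follows by induction on $l$. ∎

Introduce the operators
$$G_\varnothing=1,\qquad G_i=g_i\cdot\nabla_x,\qquad G_{iw}=G_iG_w,\qquad F=\sum_{|w|=k}\bar p_w(\eta)\,G_w .$$
Call a smooth function $h(x)$ a *test function* if $|\partial^\beta h|\le C_\beta(1+|x|)^{-|\beta|}$ for $|\beta|\ge1$. By 2°, each $G_wh$ with $w\ne\varnothing$ is then a bounded test function.

**Lemma 3.2.** *For every test function $h$ there are random variables $\Delta(T)\ge\varepsilon^*(T)$ such that $\Delta(T)\to0$ almost surely, $\mathsf E\Delta^2(T)\le C\int_{T/2}^\infty a^2$, and on the event $\{\Delta(T)\le1\}$, for all $T\le s\le t$,*
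$$\Big|h(x(t))-h(x(s))-\int_s^t\big(af\cdot\nabla h+a^kFh\big)dr\Big|$$
$$\le C\Delta(T)\Big(1+\int_s^t\big(a+a^k|\eta|^k\big)dr\Big)+C\int_s^t|\dot a|\,|\eta|\,dr. \tag{3.6}$$
*If $t\le2s$, the last integral does not exceed $\Delta(T)$.*

*Proof.* Consider the function
$$V(t,x,\eta)=\sum_{|w|\le k}a^{|w|}(t)\,\varphi_w(\eta)\,G_wh(x).$$
By (3.5) and Lemma 3.1, the terms of degree less than $k$ cancel in
$$\Big(D+a\sum_iu_iG_i\Big)V=a^kFh+a^{k+1}\sum_{|w|=k+1}p_wG_wh .$$
Put $\varepsilon=a(1+|\eta|)$ and suppose that $\varepsilon\le1$. Then $|V-h|\le C\varepsilon$, and the last sum, with its factor $a^{k+1}$, is $O(\varepsilon a^k|\eta|^k)$. The remaining first-order terms of Itô's formula satisfy
$$|\partial_tV|\le C|\dot a||\eta|,\qquad|af\cdot\nabla_x(V-h)|\le Ca\varepsilon .$$
By 3°, the second-order terms are $O(a^2)$, hence $O(a\varepsilon)$. The martingale part $M$ of $V$ satisfies $d\langle M\rangle\le Ca^2dt$.

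Thus $\hat M=\int1_{\{\varepsilon\le1\}}dM$ converges almost surely and in mean square. Take
$$\Delta(T)=\varepsilon^*(T)+\sup_{t\ge T}|\hat M(t)-\hat M(T)|.$$
On $\{\Delta(T)\le1\}$ we have $\varepsilon\le1$ after time $T$, and (3.6) follows. Finally, $\int_s^{2s}|\dot a||\eta|\le a(s)\sup_{r\le2s}|\eta|\le\varepsilon^*(T)$. ∎

**Lemma 3.3.** *For $c>0$ put*
$$Q_c(t)=\sup_{1\le s\le t}\int_s^t\big(a^k|\eta|^k-ca\big)dr .$$
*Then $Q_c(t)\to0$ in probability under (3.1), and with probability 1 under (3.2).*

*Proof.* For $t\ge T$,
$$Q_c(t)\le\sup_{T\le s\le t}\int_s^t\Big(a^k|\eta|^k-\frac c2a\Big)dr+\Big(\int_1^Ta^k|\eta|^k-\frac c2\int_T^ta\Big)^+. \tag{3.7}$$
The last term vanishes for large $t$, so any initial interval may be disregarded.

*Case $k\ge3$.* Under (3.2), inequality (3.4) and the Borel–Cantelli lemma on the intervals $[4^j,4^{j+1}]$ give $a^{k-1}|\eta|^k\to0$ almost surely. This suffices.

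Assume only (3.1). Let $\mu=\max_{r\le t}ra(r)$ be attained at $r=s$. If $\mu$ stays bounded as $t\to\infty$, then $\mathsf E\int_1^\infty a^k|\eta|^k<\infty$, and (3.7) applies. Otherwise $\mu\to\infty$ and $s\to\infty$. For $r\le t$ we have
$$a^{k-1}(r)\,r^{k/2}\le\rho_k(s)^{k/2}(s/r)^{k/2-1}.$$
Summation over dyadic intervals gives
$$\mathsf E\sup_{s/2\le r\le t}a^{k-1}|\eta|^k\le C\rho_k(s)^{k/2}\to0 .$$
Also $\int_{s/2}^ta\ge\mu/2$. Hence $Q_c(t)=0$ as soon as this supremum is at most $c/2$ and $\int_1^ta^k|\eta|^k\le c\mu/4$.

It remains to show that $\int_1^ta^kr^{k/2}dr=o(\mu)$. Given $\delta>0$, we have $a\le\delta r^{-\alpha_k}$ beyond some $T$. So on $[T,t]$
$$a^kr^{k/2}\le\min\big(\delta^kr^{-\alpha_k},\ \mu^kr^{-k/2}\big).$$
Splitting the integral where $r^{1-\alpha_k}=\mu/\delta$, we bound it by $C_T+C\delta^{k-1}\mu$, as required.

*Case $k=2$.* Let $I$ be a bounded interval on which $ra(r)\le\beta$, and put
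$$q(t)=t^{-1/2}\int_t^\infty r^{1/2}a^2(r)1_I(r)\,dr .$$
Then
$$q\le\frac{2\beta^2}t,\qquad\int_1^\infty q\le2\beta\int_Ia,\qquad-\dot q=a^21_I+\frac q{2t}\ge a^21_I+\frac{q^2}{4\beta^2}.$$
Integrate $d(q|\eta|^2)$ using (1.2), and apply (3.3) to $\int q\,dN$ with $\lambda=\theta\beta^{-2}$. This gives
$$P\Big\{\int_Ia^2|\eta|^2>C\beta^2+C\beta\int_Ia+y\Big\}\le e^{-\theta y/\beta^2}. \tag{3.8}$$
Divide $[1,\infty)$ into consecutive intervals $I_l$ with $\int_{I_l}a=1$. Put $X_l=\int_{I_l}a^2|\eta|^2$ and $\beta_l=\max_{I_l}ra(r)$. By (3.1), $\beta_l\to0$.

For large $j$ the interval $[4^j,4^{j+1}]$ meets at most two of the $I_l$. Hence (3.2) implies $\sum_le^{-\theta y/\beta_l^2}<\infty$ for every $y>0$. Then $X_l\to0$ almost surely, and (3.7) gives the assertion.

Under (3.1) alone, fix $\delta\le c/2$ and apply (3.8) to $I_{l-j}\cup\dots\cup I_l$ with $y=\delta(j+1)/2$. Summing over $j$, we see that the probability that
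$$X_{l-j}+\dots+X_l\le\delta(j+1)\quad\text{for all }0\le j\le l-l_0$$
tends to 1 as $l_0\to\infty$, uniformly in $l\ge l_0$. Let $T$ be the left end of $I_{l_0}$ and let $t\in I_l$. On this event the supremum in (3.7) is at most $2\delta$. ∎

*Proof of Theorem 3.1.* Let $k<\infty$. We first smooth the Liapunov function by setting
$$\tilde v(x)=\int v(x+\delta_1|x|y)\,\psi(y)\,dy,$$
where $\psi$ is a smooth probability density supported in the unit ball. For small $\delta_1$ the function $\tilde v$ is comparable to $|x|^2$ and is smooth outside the origin, with $|\partial^\beta\tilde v|\le C_\beta|x|^{2-|\beta|}$. Since $\nabla\tilde v=\nabla v+O(\delta_1|x|)$, we also have $f\cdot\nabla\tilde v\le-\lambda\tilde v$ for some $\lambda>0$.

Fix $\delta>0$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=0$ for $s\le0$ and $\chi(s)=s$ for $s\ge1$. Then $h=\chi(\ln(\tilde v/\delta))$ is a test function, and $f\cdot\nabla h\le-\lambda$ wherever $h>1$.

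Since $\alpha_k>1/2$, condition (3.1) gives
$$\mathsf E\int_1^\infty|\dot a||\eta|\,dt\le C\int_1^\infty|\dot a|\,t^{1/2}dt<\infty .$$
By Lemma 3.2 there is therefore an event, of probability tending to 1 as $T\to\infty$, on which
$$h(x(t))-h(x(s))\le1+C\int_s^ta^k|\eta|^k-\frac\lambda2\int_s^ta$$
whenever $T\le s\le t$ and $h(x)>1$ throughout $(s,t)$. Take for $s$ the last instant in $[T,t]$ at which $h\le1$, or $s=T$ if there is none. With $c=\lambda/(4C)$ we obtain
$$h(x(t))\le1+CQ_c(t)+\max\Big(1,\ h(x(T))-\frac\lambda4\int_T^ta\Big). \tag{3.9}$$
By Lemma 3.3 the right side tends to 2 in the required sense. Since $h\le3$ implies $\tilde v\le e^3\delta$, and $\delta$ is arbitrary, $x(t)\to0$.

About the order we have used only that $\bar p_w=0$ for $|w|<k$. If the order is infinite, the argument therefore applies with any integer $k\ge2$. Choosing it so that $\alpha_k<\alpha$ makes (3.2) true. ∎

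We turn to necessity. Let
$$\Phi(x,\eta)=\sum_{|w|=k}\bar p_w(\eta)\,G_wx$$
be the vector obtained by applying $F$ to the coordinate functions. We call system (1.1) *nondegenerate* if $\sigma_2$ is a constant matrix of rank $d$ and $\Phi(0,\cdot)\not\equiv0$.

**Theorem 3.2.** *Let 1°–4° hold, let $2\le k<\infty$, and let the system be nondegenerate. If (3.1) fails, then $x(t)$ does not tend to zero in probability. If (3.2) fails, then $P\{x(t)\to0\}=0$.*

*Proof.* Choose $\eta^*$ and a smooth function $h$ of compact support, linear near the origin, with $Fh(0,\eta^*)>0$. In the variable $\eta$, the function $Fh$ is homogeneous of degree $k$ and invariant under $e^{Br}$. The orbit of $\eta^*$ is bounded. So there are $b,\delta_0,\delta>0$ such that, for all $R>0$ and $r\ge0$,
$$Fh(x,\eta)\ge bR^k\quad\text{if}\quad|x|\le\delta_0,\quad|\eta-Re^{Br}\eta^*|\le\delta R. \tag{3.10}$$
With positive constants $K_0$ and $c$ to be chosen, put
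$$R^2=t\Big(K_0+\frac c{\rho_k(t)}\Big),\qquad\Gamma(t)=\Big\{\sup_{t/2\le r\le t}|\eta(r)-Re^{Br}\eta^*|\le\delta R\Big\}.$$

We first estimate the probability of $\Gamma(t)$. Let $\tau=t/4$, and let $\sigma_2^+$ be a right inverse of $\sigma_2$. Define a shift $\phi$ by $\phi(\tau)=0$ and
$$\dot\phi(q)=\tau^{-1}\sigma_2^+e^{B(q-\tau)}\big(Re^{B\tau}\eta^*-\eta(\tau)\big)\,1_{[\tau,2\tau]}(q).$$
For $r\ge t/2$ we have
$$\eta(r)-Re^{Br}\eta^*=\int_\tau^re^{B(r-q)}\sigma_2\,d(\xi_2-\phi)(q).$$
Thus $\Gamma(t)$ says that the increments of $\xi_2-\phi$ belong to a symmetric set. By (3.4), this set has Wiener measure at least $1/2$ if $K_0$ is large. By the Cameron–Martin formula, a shift multiplies the measure of a symmetric set by at least $\exp(-\frac12\int|\dot\phi|^2)$. Denoting by $\mathcal F_\tau$ the past up to time $\tau$, we get
$$P\{\Gamma(t)\mid\mathcal F_{t/4}\}\ge\tfrac12\exp\big(-C_0(R^2+|\eta(t/4)|^2)/t\big), \tag{3.11}$$
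where $C_0$ does not depend on $c$.

Next choose $I=[s,t]$ with $\int_Ia=\min(1,\int_{t/2}^ta)$, and put $Z=R^k\int_Ia^k$. We consider only instants with $\rho=\rho_k(t)>4t^{-1/3}$. For $k\ge3$ this forces $ta(t)\ge2$, so $\int_Ia=1$ and
$$Z\ge a^{k-1}(t)R^k=(K_0\rho+c)^{k/2}.$$
For $k=2$ we have $Z\ge K_0\rho^{1/2}+c\rho^{-1/2}$ if $\int_Ia=1$, and $Z\ge(K_0\rho+c)/2$ otherwise. In all cases $Z$ is bounded away from zero, and $Z\to\infty$ if $\rho\to\infty$.

On $\Gamma(t)$ we have $|\eta|\le CR$ throughout $I$. Hence on $\Gamma(t)\cap\{\Delta(t/2)\le1\}$, inequalities (3.6) and (3.10) give
$$b\le C\,\frac{\int_Ia^k1_{\{|x|>\delta_0\}}}{\int_Ia^k}+\frac{|h(x(t))|+|h(x(s))|+\int_Ia\,|f\cdot\nabla h|}Z+C\Delta(t/2). \tag{3.12}$$
The functions $h$ and $f\cdot\nabla h$ are bounded and continuous, and vanish at the origin. So the right side tends to zero in probability if $x$ does. It also tends to zero on almost every path on which $x\to0$.

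Suppose (3.1) fails. Take $c=1$ and a sequence $t_j\to\infty$ on which $\rho_k$ is bounded away from zero. By (3.11) and (3.4), $P\{\Gamma(t_j)\}$ is bounded away from zero. Thus (3.12) excludes convergence in probability.

Suppose (3.2) fails. Choose $c$ so that the numbers $\pi_j=\exp(-C_0c/\rho_k(4^j))$ have infinite sum. Deleting the indices with $\rho_k(4^j)\le4^{1-j/3}$ preserves this property. Put $Y_j=\exp(-C_04^{-j}|\eta(4^{j-1})|^2)$. By (3.4), $\inf_j\mathsf E\,Y_j1_G>0$ for every event $G$ of positive probability. Hence $\sum\pi_jY_j$ cannot be bounded on such an event, and it diverges almost surely.

By (3.11) and Lévy's conditional Borel–Cantelli lemma, infinitely many of the retained events $\Gamma(4^j)$ occur almost surely. By (3.12), $P\{x\to0\}=0$. ∎

**Note 3.1.** Nondegenerate systems exist for every generator with $2\le k<\infty$, even with affine $f$ and $g_i$. Take $w=(i_k\dots i_1)$ with $\bar p_w\not\equiv0$, put $\sigma_2=I$, and consider
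$$\dot x_l=a(t)\big(-x_l+u_{i_l}x_{l+1}\big),\qquad l=1,\dots,k,\qquad x_{k+1}\equiv1 .$$
The first component of $\Phi$ equals $\bar p_w$. So, for a given generator of such order, (3.1) and (3.2) are necessary and sufficient for the respective convergence of all systems satisfying 1°–3°.

**Note 3.2.** Let $a=t^{-\alpha_k}(\ln\ln t)^{-\beta}$ for large $t$. A nondegenerate procedure converges in probability exactly when $\beta>0$. It converges with probability 1 exactly when $\beta>\alpha_k$ for $k\ge3$, and exactly when $\beta>1/2$ for $k=2$.

Condition (3.1) also has a meaning for asymptotically stable generators. Let $x_\gamma$ be the solution of (1.1) with $B$ replaced by the Hurwitz matrix $B-\gamma I$, the initial values being unchanged.

**Theorem 3.3.** *Let 1°–4° hold, and let the undamped generator have order $2\le k<\infty$. Then (3.1) implies*
$$\lim_{t\to\infty}\ \sup_{0<\gamma\le1}P\{|x_\gamma(t)|>\delta\}=0\quad\text{for every }\delta>0. \tag{3.13}$$
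*For a nondegenerate system, (3.13) is equivalent to (3.1).*

*Proof.* Inequality (1.2) now holds with the additional drift $-2\gamma|\eta|^2$. Hence (2.2), (3.4) and the probability estimates of Lemma 3.3 are uniform in $\gamma$, and moreover $\gamma\,\mathsf E|\eta|^2\le C$.

In the function $V$ keep the polynomials $\varphi_w$ with $|w|\ge2$. Replace the linear forms $\varphi_i=-u_i(B^{-1}\eta)$ by
$$-u_i\big((B-\gamma I)^{-1}\eta\big)=\varphi_i+O(\gamma|\eta|).$$
The terms of first degree again cancel exactly. For $\varepsilon\le1$ the others change by $O(\gamma a^2|\eta|^2)$. So (3.6) acquires only the extra term $C\gamma\int_T^\infty a^2|\eta|^2$, whose mean is at most $C\int_T^\infty a^2$.

Itô's formula for $h$ bounds $\mathsf Eh(x_\gamma(T))$ uniformly in $\gamma$ for each fixed $T$. Thus (3.9) yields (3.13).

Conversely, $x_\gamma(t)\to x(t)$ in probability as $\gamma\to0$ for each fixed $t$. So (3.13) implies that the undamped procedure converges in probability, and Theorem 3.2 applies. ∎

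**4. Perturbations produced by independent oscillators.** Let $\eta=(z_1,\dots,z_m)$ be a complex vector, and let
$$dz_j=\mathrm i\,\omega_jz_j\,dt+d\xi_{2j},\qquad u_j=\operatorname{Re}z_j,\qquad\omega_j>0, \tag{4.1}$$
where the $\xi_{2j}$ are independent complex Wiener processes.

**Theorem 4.1.** *The order of the generator (4.1) is*
$$k=\min\Big\{\sum_j|\nu_j|:\ \nu\in\mathbb Z^m\setminus\{0\},\ \sum_j\nu_j\omega_j=0\Big\}, \tag{4.2}$$
*with $\min\varnothing=\infty$. If $k<\infty$, then in every dimension $n\ge1$ the system is nondegenerate unless the Taylor coefficients of the $g_j$ at the root, up to order $k-1$, lie in a certain proper algebraic set.*

*Proof.* Denote the right side of (4.2) by $r$. Monomials in $z,\bar z$ are eigenfunctions of $D$, and the mean retains those with eigenvalue zero.

The substitution $z\mapsto\bar z$ fixes the $u_j$, anticommutes with $D$, and commutes with the mean. By induction in (3.5), it multiplies $\varphi_w$ by $(-1)^{|w|}$ and $\bar p_w$ by $(-1)^{|w|-1}$. Consequently $\bar p_w$ contains no monomial in $|z_1|^2,\dots,|z_m|^2$: for odd $|w|$ the degree excludes it, and for even $|w|$ the sign does. In degrees less than $r$ there are no other monomials with eigenvalue zero. By Lemma 3.1, $k\ge r$.

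Let $r<\infty$, and let $\nu$ attain the minimum. Put $s_j=\operatorname{sign}\nu_j$ and
$$\zeta=\prod_{\nu_j>0}z_j^{\nu_j}\prod_{\nu_j<0}\bar z_j^{\,|\nu_j|}.$$
This monomial can occur in $p_w$ only if $w=(j_r\dots j_1)$ contains each letter $j$ exactly $|\nu_j|$ times. For such a word put $\Omega_l=\sum_{q\le l}s_{j_q}\omega_{j_q}$. By minimality, $\Omega_l\ne0$ for $1\le l<r$. By (3.5), the coefficient of $\zeta$ in $\bar p_w$ is
$$2^{-r}\prod_{l=1}^{r-1}\frac{\mathrm i}{\Omega_l}\ne0 .$$
Thus $k=r$.

The coefficient of $\zeta$ in the first component of $\Phi(0,\eta)$ is a polynomial in the stated Taylor coefficients. It remains to show that this polynomial is not zero. It suffices to take $n=1$. If $g_j=e^{\varkappa_jx}$ on an interval about the origin, then on that interval
$$G_wx=e^{(\varkappa_{j_1}+\dots+\varkappa_{j_k})x}\prod_{l=1}^{k-1}(\varkappa_{j_1}+\dots+\varkappa_{j_l}). \tag{4.3}$$
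For $\varkappa_j=s_j\omega_j$ this equals $\prod_{l<k}\Omega_l$. Every word in question then contributes the same nonzero number $2^{-k}\mathrm i^{k-1}$. ∎

**Note 4.1.** For two oscillators with irreducible frequency ratio $p/q$ we have $k=p+q$. Theorems 3.1 and 3.2 then give the threshold stated at the outset. For equal frequencies a nondegenerate procedure fails with every power gain allowed by 4°, including $c/t$ for any $c>0$. It converges with probability 1 for $a=1/(t\ln(et))$.

In conclusion we show that the condition of Theorem 3.1 for $k=\infty$ cannot be weakened on the class of all generators of infinite order.

**Theorem 4.2.** *Let $n=1$, $f=-x$, $\sigma_1=0$, and let the noise be (4.1) with $m=2$, $\omega_1=1$, $\omega_2=\omega$. There exist smooth fields $g_1,g_2$ of compact support with the following property. Suppose the gain satisfies 4° but is not $O(t^{-\alpha})$ for any $\alpha>1/2$. Then, for a residual set of irrational $\omega>0$, we have $\limsup|x(t)|\ge1$ with probability 1.*

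*Proof.* Take $g_j=e^{\varkappa_jx}$ on $[-2,2]$. For each rational $\omega$, the coefficient of $\zeta$ in $\Phi(0,\eta)$ is a nonzero polynomial in $(\varkappa_1,\varkappa_2)$. Choose this pair outside the countably many zero sets.

For rational $\omega$ the polynomial $\Phi$ contains only $\zeta$ and $\bar\zeta$. By (4.3),
$$\Phi(x,\eta)=e^{(|\nu_1|\varkappa_1+|\nu_2|\varkappa_2)x}\,\Phi(0,\eta),\qquad|x|\le1 .$$
So (3.10) holds with $\delta_0=1$ if $h$ is linear on $[-2,2]$.

The assumption on the gain makes $\rho_k(4^j)$ tend to infinity along a subsequence. Along it $Z\to\infty$, and, as in the proof of Theorem 3.2, infinitely many events $\Gamma(4^j)$ occur almost surely. By (3.12), the path cannot remain in $[-1,1]$ from some time on. Therefore
$$P_T(\omega)=P\Big\{\sup_{t\ge T}|x(t)|>1\Big\}$$
equals 1 for all $T$ and all rational $\omega$.

On bounded time intervals the solution depends continuously in probability on $\omega$. Hence $P_T$ is lower semicontinuous, and the sets $\{P_T>1-1/T\}$, $T=1,2,\dots$, are open and dense. Since $P_T$ is nonincreasing in $T$, on their intersection $P_T=1$ for every $T$. This intersection remains residual after the rationals are removed. ∎
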